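\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Drel}{\Delta^{\mathrm{rel}}}
\newcommand{\Davg}{\Delta^{\mathrm{avg},\pi}}
\allowdisplaybreaks

\begin{document}

\title{Approximation Guarantees for Age of Job Minimization with Finite-Variance Service Times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the age of job problem of Banerjee and Ulukus, in which $N$ machine networks preemptively serve $M$ users with unit-size buffers. Network $i$ has $M_i$ users and runs at most $\bar M_i$ jobs per slot, and at most $\bar M\le M$ jobs run in total. The existing policies for this problem have no performance guarantee. We introduce the \emph{wait-and-share} (WAS) policy and bound the ratio of its weighted average age of job to the Whittle relaxation lower bound. For finite-variance service times whose means are bounded away from one slot, the ratio is at most $(1+O(\gamma))^2$, where $\gamma$ is the largest of the numbers $\sqrt{M_i}/\bar M_i$ and $\sqrt{NM}/\bar M$. This bound is uniform over the weights, the arrival probabilities and the service time distributions. Other parameter choices give the ratio $O(1/p_{\min})$ for all capacities, where $p_{\min}$ is the smallest arrival probability, and the ratio $1+O(1/s)$ when each network has $s$ spare machines and the total limit is raised by $s+N-1$. Relative to the relaxation, the order $1/s$ is optimal, and so is the order $\sqrt{M_i}/\bar M_i$ when $\bar M_i\le M_i/2$ and $\bar M_i<\bar M$. We also show that, for every number of machines, non-preemptive policies have an unbounded worst-case ratio.
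\end{abstract}

\section{Introduction}
Edge computing platforms must divide a limited number of specialized machines among users whose requests lose value as they wait. Banerjee and Ulukus \cite{source} modeled such a platform as a central server that holds one job per user and routes jobs to task-specific machine networks. Service can be interrupted and resumed, and both the server and the networks have limited capacity. They measured timeliness by the \emph{age of job}, the time that the current job of a user has spent in the system, and sought near-optimal policies for its weighted average.

They proposed max-weight, net-gain and Whittle-type policies and ranked them by simulation. How close a tractable policy can come to the optimum was left open. The usual limit theorems for restless bandits do not settle this. Ages are unbounded, service times may be heavy-tailed, users may differ by many orders of magnitude, and the number of machines need not be proportional to the number of users.

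In this work, we give guarantees that hold for every finite system. Our benchmark is the value $\Drel$ of the Whittle relaxation, which lower bounds the cost of every causal policy. Suppose that the service times have finite variances and means bounded away from one slot. Our \emph{wait-and-share} (WAS) policy then has cost at most
\begin{align}
\bigg(1+O\Big(\max_i\frac{\sqrt{M_i}}{\bar M_i}+\frac{\sqrt{NM}}{\bar M}\Big)\bigg)^{2}\Drel .\label{eq:intro}
\end{align}
The hidden constant does not depend on the weights, the arrival probabilities, or any other feature of the service times. With other parameters, the ratio is $O(1/p_{\min})$ for all system sizes and capacities. Also, $s$ spare machines per network, with the server limit raised by $s+N-1$, give the ratio $1+O(1/s)$, however many users there are. All three bounds hold user by user (Theorem~\ref{thm:main}).

The square root in (\ref{eq:intro}) is the true threshold. For fixed $N$ and $\bar M_i\le\min\{M_i/2,\bar M-1\}$, the relaxation is asymptotically exact, uniformly over instances, if and only if $\bar M_i/\sqrt{M_i}\to\infty$ for every $i$ (Corollary~\ref{cor:gap}). Although the relaxed optimum never preempts a job, no non-preemptive policy achieves a bounded ratio (Theorem~\ref{thm:nonpre}).

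The WAS policy follows a virtual processor-sharing system. Every slot of work passes through that system as a separate unit. The time it spends there is inversely proportional to the unused capacity, measured in machines, whatever the service time distributions are. Since a user with a full buffer generates no further work, short deliberate waits create this unused capacity.

Our constants are not optimized. We do not obtain a constant ratio without spare machines when the arrival probabilities are small and the error term in (\ref{eq:intro}) is large. When a fixed system is replicated, as in the simulations of \cite{source}, our guarantee stays bounded but does not tend to one.

\section{Related Works}
The age of job was introduced in \cite{source}, and the related age of job completion in \cite{mitrolaris}; see \cite{survey} for a survey. For geometric service times, the age of job evolves like the age of synchronization, for which \cite{tang} gave a lower bound and an index policy. Constant-factor guarantees are known for the age of information with one server \cite{kadota,saurav}, and the benefit of deliberate waiting for that metric was shown in \cite{sun}. To our knowledge, no approximation guarantee was known for the age of job.

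The relaxation that we use is due to Whittle \cite{whittle}. Index policies attain it asymptotically under a global attractor condition \cite{weber,verloop}. For fully heterogeneous arms, \cite{zhang} obtained an additive gap of $O(1/\sqrt M)$ per arm. That result assumes finite state spaces, bounded rewards, a mixing condition, and budgets proportional to $M$. In contrast, our bounds are multiplicative and need none of these assumptions, although they are specific to our model. Constant-factor policies for other special classes of restless bandits appear in \cite{guha}.

The closest work in method is that of Shah, Walton and Zhong \cite{swz}, from whom we take the idea of emulating the \emph{store-and-forward} allocation in slotted time. This allocation is due to Massouli\'e, and its insensitivity to service time distributions was established in \cite{bonald,zachary}. The system in \cite{swz} has exogenous Poisson arrivals, and the emulation may lag by an additive error. In our system, arrivals depend on the schedule, and the length of a job is revealed only by serving it. Hence, the emulation must meet a deadline for every unit of work, and we must bound second moments of the sojourn times of each user. We also use an integral representation of the kind in \cite{mckenna} and the wrap-around rule of \cite{mcnaughton}. Comparison with a benchmark that has fewer resources follows \cite{kp}.

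\section{System Model and Problem Formulation}
We use the model of \cite{source} with a single index for the buffers, so that a user who belongs to several groups is counted once per group. The users $1,\ldots,M$ are partitioned into non-empty sets $\cM_1,\ldots,\cM_N$, with $M_i=|\cM_i|$. We write $i(j)$ for the network of user $j$. Slot $t$ is the interval $[t,t+1)$, and all buffers are empty before slot $0$.

At the start of each slot, user $j$ generates a job with probability $p_j>0$. The job is dropped if the buffer is occupied. An accepted job needs $Y_j\in\{1,2,\ldots\}$ slots of service, which need not be consecutive. Arrivals and service times are mutually independent, and the service times of a user are identically distributed. We assume throughout that $\E[Y_j^2]<\infty$, and we let $m_j=\E[Y_j]$. Unlike \cite{source}, we allow the distribution to vary within a network.

Equivalently, user $j$ has an i.i.d.\ sequence of pairs $(Z,Y)$, one per job, where $Z$ is the number of empty slots before the job. The variable $Z$ is independent of $Y$ and is geometric on $\{0,1,\ldots\}$ with mean $z_j=(1-p_j)/p_j$. If a job is last served in slot $t$, then the next job arrives in slot $t+1+Z$.

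We let $c_j(t)=1$ if a job of user $j$ is served in slot $t$, and $c_j(t)=0$ otherwise. For positive integers $\bar M_i$ and $\bar M$, we require in every slot that
\begin{align}
\sum_{j\in\cM_i}c_j(t)\le\bar M_i\ \ \forall i,\qquad \sum_{j=1}^M c_j(t)\le\bar M.\label{eq:cap}
\end{align}
A causal policy decides in slot $t$ from the arrivals up to slot $t$, the completions before slot $t$, and its own randomization.

The age of job $\Delta_j(t)$ is $t$ minus the arrival slot of the job in buffer $j$, and is $0$ if the buffer is empty. For weights $w_j>0$, the goal is to minimize
\begin{align}
\Davg=\limsup_{H\to\infty}\frac1H\sum_{t<H}\sum_{j=1}^M w_j\E_\pi[\Delta_j(t)]
\end{align}
over causal policies $\pi$ that satisfy (\ref{eq:cap}). We also write $\Delta_j^\pi=\limsup_H\frac1H\sum_{t<H}\E_\pi[\Delta_j(t)]$.

A job that stays for $T$ slots has total age $T(T-1)/2=\psi(T)$, where $\psi(u)=\int_0^u\lfloor v\rfloor\,dv$. The function $\psi$ is convex, non-decreasing, and linear between integers. For an integer $n\ge0$ and real $u,h\ge0$,
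\begin{align}
\psi(n+u)&=\psi(n)+nu+\psi(u),\label{eq:psi1}\\
\psi(u+h)&\le\psi(u)+uh+h^2/2,\label{eq:psi2}\\
2\psi(u)&\ge u^2-u.\label{eq:psi3}
\end{align}

\section{Relaxed Problem}
The Whittle relaxation imposes (\ref{eq:cap}) only on long-run expected averages. Suppose that user $j$ holds each job for $\lfloor d\rfloor$ or $\lceil d\rceil$ slots, chosen at random with mean $d\ge0$, and then serves it without interruption. By the renewal-reward theorem, its load and its average age are
\begin{align}
\rho_j(d)=\frac{m_j}{z_j+m_j+d},\qquad A_j(d)=\frac{\E[\psi(Y_j+d)]}{z_j+m_j+d}.
\end{align}
We call $\bm d\in[0,\infty)^M$ \emph{feasible} if the loads $\rho_j(d_j)$, in place of $c_j(t)$, satisfy (\ref{eq:cap}). We define
\begin{align}
\Drel=\min_{\bm d\text{ feasible}}\ \sum_{j=1}^M w_jA_j(d_j).\label{eq:rel}
\end{align}
By (\ref{eq:psi1}), this problem involves only two moments of each $Y_j$. It is convex in the variables $\rho_j$, because $A_j$ is then the perspective of a convex function. In Lemma~\ref{lem:rel}, we show that $\Drel$ is the value of the relaxation.

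\begin{lemma}\label{lem:rel}
Let $\pi$ be a causal policy with finite cost that satisfies (\ref{eq:cap}) on average. There is a feasible $\bm d$ such that $A_j(d_j)\le\Delta_j^\pi$ for all $j$ and $\sum_jw_jA_j(d_j)\le\Davg$. Moreover, along a common sequence of horizons, the expected fraction of slots in which user $j$ holds an unserved job tends to $d_j/(z_j+m_j+d_j)$.
\end{lemma}

\begin{proof}
Fix a user, drop its index, and fix a horizon $H$. Let $J$ be the number of jobs accepted before slot $H$. Let $Y^{(k)}$ be the service time of job $k$, and let $B^{(k)}$ count the slots before $H$ in which it is present but not served. Put $d(H)=\E[\sum_{k\le J}B^{(k)}]/\E[J]$.

Let $R$ be the work left at time $H$. Since $R\le\max_{k\le H}Y^{(k)}$, we have $\E[R^2]=o(H)$. The event $\{k\le J\}$ is independent of $Y^{(k)}$, so the expected number of served slots is $m\E[J]-\E[R]$. A slot that begins with a free buffer brings a job with probability $p$, so the expected number of empty slots is $z\E[J]$. Hence,
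\begin{align}
(z+m+d(H))\,\E[J]=H+o(H).\label{eq:time}
\end{align}

Given the history and the decision in a slot in which job $k$ is present, the conditional mean of $Y^{(k)}$ is $\E[Y\mid Y>u]\ge m$, where $u$ is its attained service. Summing over the slots counted by $B^{(k)}$ gives $\E[Y^{(k)}B^{(k)}]\ge m\E[B^{(k)}]$. Then, (\ref{eq:psi1}) and Jensen's inequality give
\begin{align}
\E\sum_{k\le J}\psi(Y^{(k)}+B^{(k)})\ge\E[J]\,\E[\psi(Y+d(H))].\label{eq:jensen}
\end{align}
The sum on the left exceeds $C=\sum_{t<H}\Delta(t)$ by $aR+\psi(R)$, where $a$ is the number of slots that the unfinished job, if any, has already stayed. Since $\psi(a)\le C$ and $\E[C]=O(H)$, we have $\E[a^2]=O(H)$. By the Cauchy--Schwarz inequality, the excess has mean $o(H)$. Thus, (\ref{eq:time}) and (\ref{eq:jensen}) imply
\[
\E[C]/H\ge(1+o(1))A(d(H))-o(1).
\]
As $A(d)\to\infty$ when $d\to\infty$, the numbers $d(H)$ are bounded. Choose a sequence of horizons along which they converge for all users, and call the limit $\bm d$. By (\ref{eq:time}), the fractions of served and unserved slots tend to $\rho(d)$ and $d/(z+m+d)$. All claims follow.
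\end{proof}

\section{WAS Policy}
The parameters of the policy are a vector $\bm d\ge\bm 0$, numbers $\eta_1,\ldots,\eta_N\ge0$, and an integer frame length $D\ge1$. We put
\begin{align}
d_j'&=d_j+\eta_{i(j)}(m_j+d_j), & L&=2D-1,\\
k_0&=\bar M-(N-1)/D, & k_i&=\bar M_i\ \ (i\ge1).
\end{align}
Let $\cM_0$ be the set of all users. We require positive \emph{slacks}
\begin{align}
\sigma_i=k_i-\sum_{j\in\cM_i}\rho_j(d_j')>0,\qquad i=0,1,\ldots,N.\label{eq:slack}
\end{align}

\subsection{Virtual System}
Each user has a \emph{tape}, which is a copy of the real line divided into i.i.d.\ \emph{cycles}. The cycle for a pair $(Z,Y)$ of user $j$ begins with a blank segment of length $Z+d_j'$. It continues with $Y$ repetitions of a \emph{visit} of length $1$ followed by a blank \emph{pause} of length $L$. Segments are closed on the left and open on the right. Each visit stands for one slot of work.

A head moves forward along each tape in continuous time. Let $x$ be the set of users whose heads are inside visits. For independent exponential variables $y_0,\ldots,y_N$ with rates $k_0,\ldots,k_N$, we define
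\begin{align}
\Phi(x)=\E\prod_{j\in x}(y_0+y_{i(j)}),\qquad v_j(x)=\frac{\Phi(x\setminus\{j\})}{\Phi(x)}.\label{eq:phi}
\end{align}
The head of user $j$ moves at speed $v_j(x)$, which equals $1$ outside visits. These speeds are the store-and-forward allocation.

For a polynomial $g$ with non-negative coefficients, integration by parts gives $\E[\partial g/\partial y_i]\le k_i\E[g]$. Applying this to the product in (\ref{eq:phi}), we obtain
\begin{align}
\sum_{j\in x\cap\cM_i}v_j(x)\le k_i,\qquad i=0,1,\ldots,N.\label{eq:rates}
\end{align}

The \emph{state} $\omega$ is the collection of all tapes as seen from their heads. Let $P$ be the law under which the tapes are independent stationary renewal sequences of cycles. Let $Q$ be the law whose density with respect to $P$ is proportional to $\Phi(x)$.

The server starts the virtual system with law $Q$ at an independent time $\vartheta$, uniform on $[0,1)$. To do so, it draws the cycles that contain the heads, and the head positions, from $Q$. These first cycles are fictitious. Under $Q$, the later cycles are i.i.d.\ and independent of the first ones, so we take them to be the pairs $(Z,Y)$ of the real jobs. We call their visits \emph{real}.

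\subsection{Slotted Schedule}
Let $F_i(t)$ be the total length of real visits traversed by the heads of network $i$ up to time $t$. Rank the real visits of each network by starting time. Consider a frame, that is, the slots $b,\ldots,b+D-1$, where $b$ is a positive multiple of $D$. In this frame, the server selects the visits of network $i$ whose ranks $q$ satisfy
\begin{align}
\lceil F_i(b-D)\rceil<q\le\lceil F_i(b)\rceil.\label{eq:round}
\end{align}
It lists the selected visits network by network and deals them cyclically to the $D$ slots. In each slot, it serves the jobs whose visits were dealt to that slot. In Lemma~\ref{lem:valid}, we show that this is a valid policy.

\begin{lemma}\label{lem:valid}
The WAS policy is causal and satisfies (\ref{eq:cap}). A real visit that starts at time $a$ and ends at time $e$ is served in a slot $t$ with
\begin{align}
a<t<e+L.\label{eq:window}
\end{align}
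\end{lemma}

\begin{proof}
By (\ref{eq:rates}), a frame has fewer than $D\bar M_i+1$ visits of network $i$, and fewer than $Dk_0+N=D\bar M+1$ visits in total. Cyclic dealing therefore gives (\ref{eq:cap}).

Concurrent visits of one network have equal speeds, so they end in the order of their ranks. A visit of rank $q$ thus has $F_i(a)\le q-1$ and $F_i(e)\ge q$. By (\ref{eq:round}), its frame has $F_i(b-D)\le q-1<F_i(b)$. Hence, $a<b<e+D$, which gives (\ref{eq:window}).

The next visit of the same user starts at a time $a'\ge e+L>t$. If it belongs to a new job with idle time $Z$, then $a'>t+Z$. Its slot exceeds $a'$. Therefore, the visits of a user receive increasing slots, and a new job is not served before its arrival slot $t+1+Z$. The first job arrives in slot $Z$ and has $a'\ge Z$, so the same holds for it.

These inequalities also show that a visit starting by an integer time $b$ belongs to a job that has arrived by slot $b$, and that all earlier real visits of its user were served before slot $b$. At the start of slot $b$, the server thus knows which such visits exist, and it can compute the virtual system up to time $b$. This is all that (\ref{eq:round}) requires.
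\end{proof}

The value $\Phi(x)$ is computed by averaging over $y_1,\ldots,y_N$, multiplying the resulting $N$ polynomials in $y_0$, and averaging over $y_0$. Each user starts at most one visit per slot. After the initial draw, the policy therefore needs a number of arithmetic operations per slot that is polynomial in $M$.

\section{Performance of the WAS Policy}
\subsection{Stationarity and Duration of Visits}
Let $S_t\omega$ be the state after time $t$. We also use the position of head $j$ as a clock, and let $S^j_u\omega$ be the state when that head has moved by $u$. Both flows are defined for all real $t$ and $u$, since the speeds are positive. Let $Q_j$ be the law whose density with respect to $P$ is proportional to $\Phi(x\setminus\{j\})$. Under $Q_j$, tape $j$ has the same law as under $P$ and is independent of the other tapes.

In Lemma~\ref{lem:inv}, we prove the form of the classical insensitivity property that we need.

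\begin{lemma}\label{lem:inv}
The flow $S_t$ preserves $Q$, and the flow $S^j_u$ preserves $Q_j$.
\end{lemma}

\begin{proof}
The first flow has speeds $\tilde v_l=v_l$, and we put $\Psi=\Phi$. The second has speeds $\tilde v_l=v_l/v_j$, and we put $\Psi=\Phi v_j$. In both cases, $\Psi\tilde v_l=\Phi(x\setminus\{l\})$ does not depend on the position of head $l$. We denote either flow by $S_t$.

Fix the tapes, and let $\chi_t$ be the flow of the head positions in $\mathbb R^M$. This space is tiled by boxes on which $x$ is constant, and the flow is a translation inside each box. At a face perpendicular to axis $l$, the flux $\Psi\tilde v_l$ is the same on both sides. Hence, a thin tube of trajectories keeps its $\Psi$-weighted volume when it crosses the face. Outside a null set, trajectories cross one face at a time, and finitely many faces in finite time. Thus, the bijection $\chi_t$ preserves the measure $\Psi\,d\bm u$.

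Let $\theta_{\bm u}$ shift the heads by $\bm u\in\mathbb R^M$. It preserves $P$, and $S_t\theta_{\bm u}\omega=\theta_{\chi_t(\bm u)}\omega$. For bounded measurable $g$ and the cube $\mathcal C=[0,R]^M$,
\begin{align*}
R^M\E_P[\Psi\cdot(g\circ S_t)]
&=\E_P\int_{\mathcal C}\Psi(\theta_{\bm u}\omega)\,g(\theta_{\chi_t(\bm u)}\omega)\,d\bm u\\
&=\E_P\int_{\chi_t(\mathcal C)}(\Psi g)(\theta_{\bm u}\omega)\,d\bm u\\
&=R^M\E_P[\Psi g]+O(R^{M-1}).
\end{align*}
The last step holds because $\chi_t$ moves points by a bounded distance. Letting $R\to\infty$ proves the claim.
\end{proof}

Inside a visit, head $j$ takes time $\xi_j=\Phi(x\cup\{j\})/\Phi(x\setminus\{j\})$ per unit length. This quantity depends only on the other tapes. In Lemma~\ref{lem:xi}, we bound it in terms of the slacks.

\begin{lemma}\label{lem:xi}
We have $(\E_{Q_j}[\xi_j^2])^{1/2}\le\sqrt2\,(1/\sigma_0+1/\sigma_{i(j)})$.
\end{lemma}

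\begin{proof}
Under $P$, the odds that $l\in x$ are $r_l=m_l/(z_l+d_l'+Lm_l)\le\rho_l(d_l')$. Under $Q_j$, the set $x'=x\setminus\{j\}$ therefore has probability proportional to $\Phi(x')\prod_{l\in x'}r_l$. This is the marginal of the joint law of $(x',\bm y)$ with density proportional to
\[
e^{-\sum_ik_iy_i}\prod_{l\in x'}r_l\,(y_0+y_{i(l)}).
\]
Under this joint law, $\xi_j=\E[y_0+y_{i(j)}\mid x']$. The marginal density of $\bm y$ is proportional to
\[
e^{-\sum_ik_iy_i}\prod_{l\ne j}\big(1+r_l(y_0+y_{i(l)})\big).
\]
The derivative of its logarithm in $y_i$ is at most $-k_i+\sum_{l\in\cM_i}r_l\le-\sigma_i$. Given the other coordinates, the density of $y_i$ is thus $e^{-\sigma_iy_i}$ times a non-increasing function. Hence, $y_i$ is stochastically smaller than an exponential variable of rate $\sigma_i$, and $\E[y_i^2]\le2/\sigma_i^2$. Jensen's and Minkowski's inequalities complete the proof.
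\end{proof}

\subsection{Age of Job of Each User}
In Theorem~\ref{thm:user}, we compare the age of each user with its age in the relaxed problem.

\begin{theorem}\label{thm:user}
Suppose that (\ref{eq:slack}) holds, and let
\begin{align}
\varepsilon_i=\eta_i+4(D-1)+3/\sigma_0+3/\sigma_i.\label{eq:eps}
\end{align}
Under the WAS policy $\pi$, every $j\in\cM_i$ satisfies
\begin{align}
\Delta_j^\pi+\tfrac12\le(1+\varepsilon_i)^2\big(A_j(d_j)+\tfrac12\big).\label{eq:add}
\end{align}
If $m_j>1$, then also
\begin{align}
\Delta_j^\pi\le\Big(1+\frac{m_j}{m_j-1}\,\varepsilon_i\Big)^2A_j(d_j).\label{eq:mult}
\end{align}
\end{theorem}

\begin{proof}
We drop the index $j$ from $m$, $z$, $d$ and $d'$.

\emph{Step 1: One job.} Consider a job other than the first, with pair $(Z,Y)$. Let $a$ be the start of the last visit of the preceding job, and let $e$ be the end of the last visit of this job. Let $V$ be the total duration of the $Y+1$ visits of user $j$ in $[a,e]$. Then, $e-a=V+YL+Z+d'$.

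The sojourn time $T$ of the job is the difference between the last service slots of the two jobs, minus $Z$. By (\ref{eq:window}),
\[
T\le\lfloor e\rfloor-\lfloor a\rfloor+L-1-Z.
\]
Given the initial state, the offset $\vartheta$ makes $\lfloor e\rfloor-\lfloor a\rfloor$ equal to $\lfloor e-a\rfloor$ or $\lceil e-a\rceil$, with mean $e-a$. Since $\psi$ is non-decreasing and linear between integers, the average of $\psi(T)$ over $\vartheta$ is at most $\psi(X+h)$, where
\begin{align}
X=Y+d,\quad h=\eta_i(m+d)+V+(Y+1)(L-1).\label{eq:h}
\end{align}

\emph{Step 2: Summing over jobs.} Let $\mathcal E$ be the event that head $j$ is in the first visit of a cycle. Let $f(\omega)$ be $\psi(X+h)$ for that cycle on $\mathcal E$, computed along the trajectory through $\omega$, and let $f=0$ outside $\mathcal E$. A visit has length one, so the time integral of $fv_j$ over a first visit equals $\psi(X+h)$.

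Visits have bounded durations. Hence, every job other than the first that arrives before slot $H$ ends its first visit by time $H+O(1)$. By Lemma~\ref{lem:inv}, these jobs have expected total age at most $(H+O(1))\,\E_Q[fv_j]$.

Cycle lengths have finite second moments, so the fictitious cycle has finite mean length. The sojourn time $T_1$ of the first job thus has finite mean. This job contributes at most $\E[\min\{T_1,H\}^2]=o(H)$. Therefore, $\Delta_j^\pi\le\E_Q[fv_j]$.

Let $\ell=z+d'+(L+1)m$ be the mean cycle length. Then, $Q_j(\mathcal E)=1/\ell$ and $P(j\notin x)=(\ell-m)/\ell$. Also, $\E_P[\Phi(x)]\ge P(j\notin x)\,\E_P[\Phi(x\setminus\{j\})]$. It follows that
\begin{align}
\Delta_j^\pi\le\frac{\E_P[f\,\Phi(x\setminus\{j\})]}{\E_P[\Phi(x)]}
\le\frac{\E_{Q_j}[f]}{P(j\notin x)}
\le\frac{\E_{Q_j}[f\mid\mathcal E]}{z+m+d}.\label{eq:palm}
\end{align}

\emph{Step 3: Second moments.} We have $V=\int_I\xi_j(S^j_u\omega)\,du$, where the set $I$ has length $Y+1$ and is determined by tape $j$. Let $\omega$ have law $Q_j$. By Lemma~\ref{lem:inv}, for each fixed $u$, the variable $\xi_j(S^j_u\omega)$ has the law of $\xi_j$. It is independent of tape $j$ shifted by $u$, and hence of tape $j$ itself. Minkowski's inequality, conditional on tape $j$, gives
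\[
\E_{Q_j}[V^2\mid\text{tape }j]\le(Y+1)^2\,\E_{Q_j}[\xi_j^2].
\]

Let $\|\cdot\|$ be the $L^2$ norm under $Q_j(\cdot\mid\mathcal E)$. Each cycle has exactly one first visit, so $Y$ has its original distribution under this law. We have $m+d\le\|X\|$ and $Y+1\le2X$. Thus, (\ref{eq:h}) and Lemma~\ref{lem:xi} give $\|h\|\le\varepsilon_i\|X\|$. By (\ref{eq:psi2}) and (\ref{eq:palm}),
\begin{align}
\Delta_j^\pi\le A_j(d)+(2\varepsilon_i+\varepsilon_i^2)\,\frac{\E[X^2]}{2(z+m+d)}.\label{eq:last}
\end{align}
By (\ref{eq:psi3}), $\E[X^2]\le2\E[\psi(X)]+\E[X]$. Since $\E[X]\le z+m+d$, the fraction in (\ref{eq:last}) is at most $A_j(d)+\frac12$, which gives (\ref{eq:add}). Since $\E[X]\le\E[X^2]/m$, it is also at most $A_j(d)\,m/(m-1)$, which gives (\ref{eq:mult}).
\end{proof}

\subsection{Approximation Guarantees}
We now choose the parameters. We define
\begin{align*}
\gamma_i&=\sqrt{M_i}/\bar M_i,&\gamma_0&=\sqrt M/\bar M,\\
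\nu&=(N-1)\gamma_0^2,&\mu&=\min\{\nu,\sqrt\nu\},\\
\alpha&=\min_j\frac{m_j}{m_j+z_j},&\kappa&=\max_j\frac{m_j}{m_j-1}.
\end{align*}
Note that $\alpha\ge p_{\min}=\min_jp_j$, and that $\kappa\le2$ if all means are at least two slots. In Theorem~\ref{thm:main}, we state our main result.

\begin{theorem}\label{thm:main}
Let the service times have finite variances and means greater than one, and let $\bm d$ be feasible. In each of the following cases, there is a WAS policy $\pi$ with
\[
\Delta_j^\pi\le(1+\kappa\varepsilon_i)^2A_j(d_j)\quad\text{for all $i$ and all }j\in\cM_i.
\]
\begin{enumerate}
\item[(a)] The policy satisfies (\ref{eq:cap}), where $\bar M\le M$ without loss of generality, and $\varepsilon_i=7\gamma_i+13\gamma_0+20\mu$.
\item[(b)] The policy satisfies (\ref{eq:cap}), and $\varepsilon_i=51/\sqrt\alpha$.
\item[(c)] For an integer $s\ge1$, the policy uses the capacities $\bar M_i+s$ and $\bar M+s+N-1$, and $\varepsilon_i=6/s$.
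\end{enumerate}
In particular, if $\bm d$ solves (\ref{eq:rel}), then
\[
\Davg\le(1+\kappa\max_i\varepsilon_i)^2\,\Drel .
\]
\end{theorem}

\begin{proof}
We bound (\ref{eq:eps}) in each case. Write $\rho_j=\rho_j(d_j)$. We have
\[
\rho_j(d_j')=\frac{\rho_j}{1+\eta_{i(j)}\alpha_j},\qquad
\alpha_j=\frac{m_j+d_j}{z_j+m_j+d_j},
\]
and $\alpha_j\ge\max\{\rho_j,\alpha\}$. Consider $n$ users with $\sum_j\rho_j\le K$, all of whom have $\eta_{i(j)}\ge\eta>0$. Their new total load is at most $K/(1+\eta\alpha)$. By the concavity of $\rho\mapsto\rho/(1+\eta\rho)$, it is also at most $K/(1+\eta K/n)$. The gap $g=K-\sum_j\rho_j(d_j')$ is therefore positive, and
\begin{align}
\frac1g\le\frac1K+\frac1\eta\min\Big\{\frac n{K^2},\frac1{\alpha K}\Big\}.\label{eq:gap}
\end{align}
Let $g_0$ be the gap for all users with $K=\bar M$. Then, $\sigma_0=g_0-(N-1)/D$.

For (a), take $\eta_i=\gamma_i+\gamma_0+4\mu$ and $D=\max\{1,\lceil4\mu\rceil\}$. By (\ref{eq:gap}), $1/\sigma_i\le2\gamma_i$ for $i\ge1$, and $1/g_0\le2\gamma_0$. Since $\bar M\le M$ and $N\le M$, we have $(N-1)/\bar M\le\mu$. For $N\ge2$, (\ref{eq:gap}) then gives
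\[
\frac{N-1}{g_0}\le\mu+\frac\nu{4\mu}=\mu+\frac{\max\{1,\mu\}}4\le\frac D2 .
\]
Hence, $\sigma_0\ge g_0/2$, which also holds for $N=1$. Substituting $1/\sigma_0\le4\gamma_0$ and $D-1\le4\mu$ into (\ref{eq:eps}) proves (a).

For (b), as long as two networks each have load at most $1/2$, treat them as one network of capacity $1$. This only strengthens (\ref{eq:cap}), and $\bm d$ remains feasible. In the end, all but at most one of the networks have load above $1/2$, so we may assume that $N-1\le2\bar M$. Take $\eta_i=\eta=1/\sqrt\alpha$ and $D=\lceil8\eta\rceil$. By (\ref{eq:gap}), $1/\sigma_i\le2\eta$ for $i\ge1$, and $1/g_0\le2\eta/\bar M$. Thus, $(N-1)/D\le g_0/2$ and $1/\sigma_0\le4\eta$. The expression in (\ref{eq:eps}) is at most $(1+32+12+6)\eta$.

For (c), take $\eta_i=0$ and $D=1$ in the enlarged system. All slacks are then at least $s$.
\end{proof}

Part (a) implies (\ref{eq:intro}). By Lemma~\ref{lem:rel}, Theorem~\ref{thm:main} also approximates the whole age vector $(\Delta_j^{\pi'})_j$ of any finite-cost causal policy $\pi'$, coordinate by coordinate. The factor $\kappa$ appears only because a one-slot job that is served at once has zero age. The form (\ref{eq:add}) holds with the same $\varepsilon_i$ and no condition on the means.

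\section{Tightness and the Need for Preemption}
In Theorem~\ref{thm:lower}, we show that no policy improves the orders $\gamma_i$, $\gamma_0$ and $1/s$ relative to $\Drel$. The examples are critically loaded finite-source queues.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. In each case below, there are weights and arrival probabilities such that, with geometric service times of mean two, every causal policy has $\Davg\ge(1+c\varepsilon)^2\Drel$.
\begin{enumerate}
\item[(a)] Some network $i$ has $\bar M_i\le\min\{M_i/2,\bar M-1\}$, and $\varepsilon=\gamma_i$.
\item[(b)] We have $\bar M\le M/2$ and $\bar M_i/M_i\ge\bar M/M$ for all $i$, and $\varepsilon=\gamma_0$.
\item[(c)] The system is a single network of suitable size, the policy may exceed its capacities by a given integer $s\ge1$, and $\varepsilon=1/s$.
\end{enumerate}
\end{theorem}

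\begin{proof}
Consider $n\ge2K$ users with weight $1$ and $p=K/(2n-K)\le1/3$. Then, $\ell=z+m=2n/K$, $n\rho(0)=K$, and $np=K(1+p)/2$. Suppose that at most $K+s$ of these users are served per slot, where $0\le s\le K$. We may assume that the policy has finite cost.

In slot $t$, let $B(t)$, $C(t)$ and $U(t)=B(t)-C(t)$ be the numbers of jobs that are present, served and unserved. Bars denote limiting expected time averages along the horizons of Lemma~\ref{lem:rel}. Given the history and the decision in slot $t$, the buffers are occupied independently in slot $t+1$. The probabilities are $1$, $(1+p)/2$ and $p$ for unserved, served and empty buffers, respectively. The drift of $B(t)$ is thus
\[
\tfrac12(1+p)(K-C(t))-pU(t).
\]
Its long-run average is zero, so $K-\bar C\le2p\bar U$.

Fix an integer $\tau$ with $1\le\tau\le1/p$. Let $W_t$ be the sum, over the users and the slots $t+1,\ldots,t+\tau$, of the occupancy indicators minus their conditional means. Using the drift, $B(t)\ge C(t)$, and $C\le K+s$, we get
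\[
W_t\le U(t+\tau)+(K+s-C(t))+s\tau+p\sum_{u=t}^{t+\tau-1}U(u).
\]
The right side is non-negative, so it bounds $W_t^+$. The time average of $\E[W_t^+]$ is therefore asymptotically at most $3\bar U+2s\tau$.

The variable $W_t$ is a sum of martingale differences bounded by one, whose conditional variances add up to at most $2K\tau$. By Rosenthal's inequality \cite[Thm.~2.12]{hall}, its fourth moment is at most a constant times the sum of two terms: the expected square of this total variance, and the sum of the fourth moments of the differences. Hence, $\E[W_t^4]=O((K\tau)^2)$.

Each served or empty buffer contributes conditional variance at least $2p/3$. If $\bar U\le n/2$, the time average of $\E[W_t^2]$ is thus asymptotically at least $np\tau/3\ge K\tau/6$. H\"older's inequality gives $\E|W|\ge(\E[W^2])^{3/2}/(\E[W^4])^{1/2}$, which we apply jointly over time and sample paths. Since $\E[W_t]=0$, there is an absolute $c_1\in(0,1]$ such that
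\begin{align}
\bar U>n/2\quad\text{or}\quad3\bar U+2s\tau\ge c_1\sqrt{K\tau}.\label{eq:queue}
\end{align}
For $s=0$, we take $\tau=\lfloor1/p\rfloor\ge n/K$ and obtain $\bar U=\Omega(\sqrt n)$. For $s\ge1$, we take $K\ge(4s/c_1)^2$, $n=K^2$ and $\tau=\lfloor c_1^2K/(16s^2)\rfloor$. Then, $2s\tau\le c_1\sqrt{K\tau}/2$, and $\bar U=\Omega(K/s)$.

It remains to convert waiting into age. Take $\bm d$ from Lemma~\ref{lem:rel} and put $q_j=d_j/(\ell+d_j)$, so that $\sum_jq_j=\bar U$. By (\ref{eq:psi1}), (\ref{eq:psi3}) and $\ell\ge4$,
\[
A(d_j)\ge\frac{2+\frac32d_j+\frac12d_j^2}{\ell+d_j}\ge\frac2\ell+q_j+\frac{\ell q_j^2}2 .
\]
Since $A(0)=2/\ell$, this is at least $A(0)(1+\ell q_j/4)^2$. By Jensen's inequality, these users have total cost at least $nA(0)(1+\bar U/(2K))^2$. In the relaxation with capacity $K$, zero waits are feasible and cost $nA(0)$.

This proves (c), and it proves (b) with $(n,K)=(M,\bar M)$. For (a), take $(n,K)=(M_i,\bar M_i)$. Give the other users waits so long that their total load is at most one, and weights so small that their contribution to $\Drel$ is absorbed by reducing $c$.
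\end{proof}

In Corollary~\ref{cor:gap}, we combine the upper and lower bounds.

\begin{corollary}\label{cor:gap}
Fix the sizes and capacities, with $\bar M\le M$ and $\bar M_i\le\min\{M_i/2,\bar M-1\}$ for all $i$. Let $\gamma_*=\max_{i\ge1}\gamma_i$. Let $\Gamma$ be the supremum of $\inf_\pi\Davg/\Drel$ over all weights, arrival probabilities, and finite-variance service times with means at least two. Then,
\[
(1+c\gamma_*)^2\le\Gamma\le(1+80N\gamma_*)^2 .
\]
\end{corollary}

\begin{proof}
The lower bound is Theorem~\ref{thm:lower}(a). Some network has $M_i\ge M/N$, so $\gamma_0\le\sqrt N\gamma_*$ and $\mu\le N\gamma_*$. Theorem~\ref{thm:main}(a) with $\kappa\le2$ gives the upper bound.
\end{proof}

Finally, consider $K+1$ users, any $K$ of whom may be served together. In the model of \cite{source}, this is a system of single-user networks with $\bar M=K$. We may treat it as one network, so Theorem~\ref{thm:main}(a) gives the ratio $1+O(1/\sqrt K)$ when all means are at least two. In Theorem~\ref{thm:nonpre}, we show that preemption is essential for this.

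\begin{theorem}\label{thm:nonpre}
For every $K\ge1$ and every $\Lambda>0$, there is such a system, with deterministic service times of at least two slots, in which every non-preemptive policy has $\Davg>\Lambda\Drel$.
\end{theorem}

\begin{proof}
For a large integer $r$, let $p_j=1$, $Y_j=m_j=r^{2j}$ and $w_j=1/m_j$, for $j=1,\ldots,K+1$. The waits $d_j=m_j$ are feasible, so $\Drel\le K+1$. Suppose that a non-preemptive policy has cost at most $\Lambda(K+1)$, and put $\Lambda'=\Lambda(K+1)+1$. There are then a horizon $H$, divisible by $r^{2K+3}$, and a sample path on which every user $j$ has average age at most $\Lambda'm_j$.

Define positive constants, independent of $r$, by $\beta_{K+2}=1$, $a_j=4\Lambda'/\beta_{j+1}$ and $\beta_j=\beta_{j+1}/(16a_j+8)$. We show by downward induction that, for large $r$, the users $j,\ldots,K+1$ are served together in at least a fraction $\beta_j$ of the slots. For $j=1$, this contradicts the capacity $K$.

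The claim is vacuous for $j=K+2$. Assume it for $j+1$, and cut the horizon into blocks of length $rm_j$. At most a fraction $2K/r$ of the blocks contain a start or a completion of a job of a user $l>j$. Since service is non-preemptive, all these users are served throughout at least a fraction $\beta_{j+1}/2$ of the blocks. By Markov's inequality, at least a fraction $\beta_{j+1}/4$ of the blocks have this property and also have average age at most $a_jm_j$ for user $j$.

Suppose that user $j$ completes $q$ jobs in such a block. The block splits into at most $q+1$ runs on which its age grows by one per slot. Its average age is thus at least $\frac12(rm_j/(q+1)-1)$, so $q+1\ge r/(2a_j+1)$. At least $q-1$ of these jobs are served entirely inside the block. For large $r$, user $j$ is therefore served in at least a fraction $1/(4a_j+2)$ of the block. This gives the fraction $\beta_j$ overall.
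\end{proof}

\section{Conclusion}
We gave approximation guarantees for the weighted average age of job, for finite-variance service times with means bounded away from one slot. The WAS policy approaches the Whittle bound when $\sqrt{M_i}/\bar M_i$ and $\sqrt{NM}/\bar M$ are small. It is within a constant factor of the bound when the arrival probabilities are bounded below. It is within a factor $1+O(1/s)$ given $s$ spare machines per network and a server limit raised by $s+N-1$. For a fixed number of networks, under the capacity conditions of Corollary~\ref{cor:gap}, we determined the order of the worst-case relaxation gap. We also showed that preemption is necessary for a bounded ratio.

Two questions remain open. The term $\mu$ comes from rounding the virtual system to slots, and we do not know whether it is necessary. We also do not know whether an efficient policy achieves a constant ratio to the optimum in all systems without spare machines. By Theorem~\ref{thm:lower}, such a result would need a stronger lower bound than the Whittle relaxation.

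\end{document}
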